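# Oracle-VAMP can diverge on strongly convex problems: the exact threshold for rotationally invariant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-VAMP is vector approximate message-passing with its parameters frozen at a fixed point of state evolution. For strongly convex penalized regression, its iterates are known to approach the minimizer when the dimension $N$ is sent to infinity before the number of iterations. We determine what happens at a fixed large $N$. The Jacobian at the minimizer has its spectrum in a disk of radius $\rho<1$, apart from at most two outliers. These outliers are the eigenvalues of the linearized state evolution, the recursion that freezing was meant to bypass. One explicit inequality then decides between geometric convergence and divergence from almost every starting point. Divergence occurs for the elastic net with Gaussian matrices, and the limit law of the iterates cannot detect it. A periodic three-term extrapolation always restores convergence, at any rate above $\rho$.

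## 1 Introduction

Let $\mathbf F\in\mathbb R^{M\times N}$ be a rotationally invariant matrix with $M/N\to\alpha$, and consider the estimator

$$\mathbf x^*=\arg\min_{\mathbf x\in\mathbb R^N}\ \tfrac12\|\mathbf y-\mathbf F\mathbf x\|^2+\sum_{i=1}^Nf(x_i),\qquad \mathbf y=\mathbf F\mathbf x_0+\mathbf w. \tag{1}$$

To compute its error, Gerbelot, Abbara and Krzakala [GAK] introduced oracle-VAMP. This is a Peaceman–Rachford iteration whose two step sizes are read off a fixed point of the state evolution (SE) of VAMP [RSF]. They showed that a large enough ridge term makes it a contraction. Their Figure 2, computed at $N=100$, shows it diverging on an elastic net with a small ridge.

Li and Sur [LS] later proved that the iterates approach $\mathbf x^*$ however small the ridge, provided $N\to\infty$ before the number of iterations grows. The divergence in that figure therefore looks like an effect of small size. We ask whether it is one: *at a fixed large dimension, when does oracle-VAMP converge?*

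### 1.1 Main contributions

- We give an explicit criterion that settles the question outside a marginal case, for strongly convex penalties with kinks and for arbitrary bounded spectra. When the criterion fails, almost every orbit returns infinitely often to a macroscopic distance from the minimizer.
- We identify the outliers of the Jacobian at the minimizer. Freezing the parameters does not remove the modes of the scalar recursion, which reappear as two modes of the vector iteration.
- We find the critical ridge for wide Gaussian matrices. We also construct two spectra that give the same limit law for the iterates, with convergence for one and divergence for the other.
- We modify the algorithm so that it converges geometrically at finite $N$ with no stability condition.

### 1.2 Related works

**Convergence of VAMP —** The finite-dimensional guarantees in [FSRS, GAK] are sufficient conditions obtained from worst-case Lipschitz constants, in the manner of [GB]. The result of [LS], also used in [TYR], follows Bolthausen's order of limits [Bol] and does not control the long-time behavior at a given $N$. Convergence at finite size has been proved locally for a variant of AMP for the LASSO [MKSB], and for AMP in $\mathbb Z_2$-synchronization [CFM].

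**Instabilities of message-passing —** Takahashi and Kabashima [TK] test a VAMP fixed point with independent random perturbations and recover the de Almeida–Thouless condition. Here that test reads $\rho<1$, and it is always passed. Caltagirone, Krzakala and Zdeborová [CKZ] explain the failure of AMP on matrices with nonzero mean by an instability of SE. Gufler, Igelbrink and Kistler [GIK] show that the memoryless TAP iteration can have a positive fraction of unstable eigenvalues. In our setting the matrix is centered, the problem is strongly convex, and a single eigenvalue is unstable.

**Random matrix tools —** We condition on the minimizer in the spirit of the Kac–Rice argument in [CFM], using the change of variables for randomized convex programs from [T+]. The formula for $\rho$ is the spectral radius of a product of two centered free variables [HL]. We also use strong asymptotic freeness [FSW], a coupling idea from [CM], and the Haagerup-type inequality of [RX].

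## 2 Main Results

We write $|\mathbf v|=\|\mathbf v\|/\sqrt N$, and "w.h.p." means with probability tending to one. The constants $K,c>0$ never depend on $N$. Throughout we assume the following.

- The penalty $f:\mathbb R\to\mathbb R$ is $\sigma$-strongly convex with $\sigma>0$, is $C^2$ outside a finite set, and is not quadratic. (A quadratic penalty is solved in one step [GAK].)
- $\mathbf F=\mathbf U\mathbf D\mathbf O$, where $\mathbf O$ is Haar orthogonal and independent of $(\mathbf U,\mathbf D)$. Almost surely, the eigenvalues of $\mathbf C=\mathbf F^T\mathbf F=\mathbf O^T\boldsymbol\Lambda\mathbf O$ are eventually bounded by a constant, and their empirical law tends to that of a nonconstant variable $\lambda$.
- The empirical law of $\mathbf x_0$ converges almost surely, with its second moment, to that of $X_0$. The noise is $\mathbf w\sim\mathcal N(0,\Delta_0\mathrm{Id})$ with $\Delta_0>0$, and $\mathbf F,\mathbf x_0,\mathbf w$ are independent.

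### 2.1 Main theorems

Let $Z,Z'$ be standard Gaussians, with $Z,Z',X_0,\lambda$ independent. State evolution consists of two half-steps. The first maps $(A_1,s_1)$ to $(A_2,s_2)$ through

$$P=\sqrt{s_1}Z,\quad e=\mathrm{Prox}_{f/A_1}(X_0+P/A_1)-X_0,\quad Q=(A_1+A_2)e-P, \tag{2}$$

where $A_2$ is chosen so that $\mathbb E[PQ]=0$, and $s_2=\mathbb EQ^2$. The second maps $(A_2,s_2)$ to a new $(A_1,s_1)$ through

$$Q'=\sqrt{s_2}Z,\quad e'=\frac{Q'+\sqrt{\Delta_0\lambda}\,Z'}{\lambda+A_2},\quad P'=(A_1+A_2)e'-Q', \tag{3}$$

where $A_1$ is chosen so that $\mathbb E[P'Q']=0$, and $s_1=\mathbb EP'^2$. These are the equations of [RSF, GAK] in the variables $s_i=A_i^2\tau_i$.

Take a fixed point with positive entries, and set $V=1/(A_1+A_2)$ and $\eta=\mathrm{Prox}_{f/A_1}$. Oracle-VAMP is the iteration

$$\begin{aligned}\hat{\mathbf x}_{1k}&=\eta(\mathbf B_{1k}/A_1),&\mathbf B_{2k}&=\hat{\mathbf x}_{1k}/V-\mathbf B_{1k},\\ \hat{\mathbf x}_{2k}&=(\mathbf C+A_2)^{-1}(\mathbf F^T\mathbf y+\mathbf B_{2k}),&\mathbf B_{1,k+1}&=\hat{\mathbf x}_{2k}/V-\mathbf B_{2k}.\end{aligned}$$

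We write it as $\mathbf p_{k+1}=T(\mathbf p_k)$, with $\mathbf p_k=\mathbf B_{1k}-A_1\mathbf x_0$. The map $T$ has a unique fixed point $\mathbf p^*$, at which both estimates equal $\mathbf x^*$. The *standard initialization* is $\mathbf p_0\sim\mathcal N(0,s_1\mathrm{Id})$, independent of the data.

The function $\eta$ is $C^1$ outside a finite set, on which we give $\eta'$ arbitrary values in $[0,1]$. Define

$$a=\frac{\eta'(X_0+P/A_1)}{A_1V}-1,\qquad b=\frac{A_1-\lambda}{A_2+\lambda},\qquad \rho^2=\mathbb Ea^2\,\mathbb Eb^2.$$

Let $\chi$ be the characteristic polynomial of the Jacobian of the SE map at the fixed point. Lemma 2 shows that

$$\chi(z)=(z-\mu)^2-\omega(\beta z+\nu), \tag{4}$$

where

$$\omega=\frac{\mathbb E[aP^2]}{s_1},\qquad \mu=\frac{\mathbb Eb^2\,\mathbb E[aPQ]}{s_1},\qquad \nu=\frac{(\mathbb Eb^2)^2\,\mathbb E[aQ^2]}{s_1},$$

$$\beta=\frac{(s_2-\Delta_0A_2)\mathbb Eb^3+\Delta_0(A_1-A_2)\mathbb Eb^2}{s_1}.$$

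Let $R$ be the largest modulus of a root of $\chi$.

**Theorem 1.** *We always have $0<\rho<1$ and $\chi(1)>0$.*

*(i) If $\chi(-1)>0$, then $R<1$. For every $r\in(\max(\rho,R),1)$ there is $K$ such that, from the standard initialization, w.h.p.*

$$|\hat{\mathbf x}_{1k}-\mathbf x^*|+|\hat{\mathbf x}_{2k}-\mathbf x^*|\le Kr^k\quad\text{for all }k\ge0.$$

*(ii) If $\chi(-1)<0$, then $R>1$. For every $r\in(1,R)$ there are $c,c',K>0$ such that the following holds w.h.p. over the data. For all $\bar{\mathbf p}\in\mathbb R^N$, $h>0$ and $k\ge0$, the orbit started from $\mathbf p_0\sim\mathcal N(\bar{\mathbf p},h^2\mathrm{Id})$ satisfies*

$$\mathbb P_{\mathbf p_0}\Big(\max_{j\le k}|\mathbf p_j-\mathbf p^*|\le c\Big)\le K\sqrt N\,r^{-k}/h. \tag{5}$$

*If moreover $A_1$ is not an eigenvalue of $\mathbf C$ and $\{f''=A_2\}$ is Lebesgue null, then for Lebesgue-almost every $\mathbf p_0\in\mathbb R^N$ the iteration has no limit, and*

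$$\limsup_{k\to\infty}|\hat{\mathbf x}_{2k}-\mathbf x^*|\ge c'.$$

The last statement covers the standard initialization. By (5), a perturbation of size $N^{-100}$ already expels an orbit from the ball within $O(\log N)$ steps. The mechanism is described by the next result.

**Theorem 2.** *Let $\mathbf J$ be the Jacobian of $T$ at $\mathbf p^*$, and let $r>\rho$ differ from the moduli of the roots of $\chi$. W.h.p., $\mathbf J$ has as many eigenvalues in $\{|z|>r\}$ as $\chi$ has roots there, counted with multiplicity. These eigenvalues converge in probability to those roots.*

Since the outliers are known in advance, they can be cancelled. Write $\chi(z)=z^2+\chi_1z+\chi_0$ and define

$$\widetilde T_m(\mathbf p)=\frac{T^{m+2}(\mathbf p)+\chi_1T^{m+1}(\mathbf p)+\chi_0T^m(\mathbf p)}{\chi(1)}.$$

**Theorem 3.** *For every $r\in(\rho,1)$, whatever the value of $\chi(-1)$, there are $m,k_0,K$ such that, from the standard initialization, w.h.p.*

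$$|\widetilde T_m^{\,j}(\mathbf p_{k_0})-\mathbf p^*|\le Kr^{(m+2)j}\quad\text{for all }j\ge0.$$

### 2.2 Applications and numerical values

Consider the elastic net $f(x)=\lambda_1|x|+\lambda_2x^2/2$. Below, "converges" and "diverges" refer to the full conclusions of Theorem 1(i) and (ii). Both corollaries are proved in Appendix C. Put

$$\pi_t=\operatorname{erfc}(t/\sqrt2),\qquad g_t=\sqrt{2/\pi}\;t\,e^{-t^2/2}.$$

**Wide Gaussian matrices —** Let $\mathbf F$ have independent $\mathcal N(0,1/N)$ entries.

**Corollary 1.** *Fix $\ell,\lambda_2>0$ and take $\lambda_1=\ell\sqrt\alpha$. Let $t$ be the unique positive solution of $t\sqrt{\mathbb EX_0^2+\Delta_0}=\ell(1+\pi_t/\lambda_2)$. As $\alpha\to0$, we have $\rho\to0$, and the roots of $\chi$ tend to $0$ and $-g_t/(\lambda_2+\pi_t)$. Set*

$$\lambda_2^*=\frac{2}{e\sqrt\pi}-\operatorname{erfc}(1)\approx0.258.$$

*If $\lambda_2<\lambda_2^*$, there is an interval of values of $\ell$ for which oracle-VAMP diverges once $\alpha$ is small enough. If $\lambda_2>\lambda_2^*$, it converges for each $\ell$ once $\alpha$ is small enough.*

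Figure 2 of [GAK] uses $\lambda_1=0.1$, $\Delta_0=0.01$ and a Gauss–Bernoulli signal of density $0.3$. For its three diverging curves, an approximate hand evaluation of (4) gives the following values, which are not used in any proof.

| $\alpha$ | $\lambda_2$ | $\rho$ | smaller root of $\chi$ |
|---|---|---|---|
| 0.1 | 0.1 | 0.38 | −1.20 |
| 0.1 | 0.2 | 0.28 | −0.89 |
| 0.2 | 0.1 | 0.45 | −0.90 |

According to these values, the first divergence persists in all large dimensions. The other two are finite-size effects near the threshold.

**Two spectra with the same iterates —** The criterion involves $\mathbb Eb^3$, while the limit law of the iterates does not.

**Corollary 2.** *Suppose $\mathbb EX_0^2>\Delta_0$. There are an elastic net penalty and two spectral laws with a common SE fixed point such that, from the standard initialization, $(\mathbf x_0,\mathbf p_0,\dots,\mathbf p_k)$ has the same limiting empirical law for both, for every $k$. Oracle-VAMP converges for the first law and diverges for the second.*

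### 2.3 Sketch of Proof

The Jacobian is the product of a diagonal matrix and a function of $\mathbf C$, both asymptotically traceless. If the two were independent, their product would have no eigenvalue outside the disk of radius $\rho$. They are dependent, because the minimizer depends on $\mathbf O$.

The proof has three steps. (i) After a negligible perturbation, conditioning on the minimizer amounts to fixing $\mathbf O$ on one plane. (ii) Components that leave this plane decay at rate $\rho$ and do not come back, uniformly over all slopes met in a macroscopic ball. (iii) On the plane, the dynamics is conjugate to the linearized SE.

## 3 Oracle-VAMP and its state evolution

**The iteration in centered variables —** Set

$$\mathbf e(\mathbf p)=\eta(\mathbf x_0+\mathbf p/A_1)-\mathbf x_0,\qquad \phi(\mathbf p)=\mathbf e(\mathbf p)/V-\mathbf p,\qquad \mathbf b=(A_1-\mathbf C)(A_2+\mathbf C)^{-1}.$$

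Direct substitution gives

$$T(\mathbf p)=\mathbf b\,\phi(\mathbf p)+(\mathrm{Id}+\mathbf b)\mathbf F^T\mathbf w=\mathbf p-(\mathrm{Id}+\mathbf b)\Psi(\mathbf p), \tag{6}$$

where $\Psi(\mathbf p)=\mathbf p+(\mathbf C-A_1)\mathbf e(\mathbf p)-\mathbf F^T\mathbf w$. In particular $\mathbf J=\mathbf b\,\mathrm{diag}\,\phi'(\mathbf p^*)$.

**Lemma 1.** *The map $\Psi$ is a bijection of $\mathbb R^N$, and both $\Psi$ and $\Psi^{-1}$ are $K$-Lipschitz.*

*Proof.* The vector $\mathbf e=\mathbf e(\mathbf p)$ is characterized by $\mathbf p-A_1\mathbf e\in\partial f(\mathbf x_0+\mathbf e)$. Hence $\Psi(\mathbf p)=\boldsymbol\zeta$ exactly when $\mathbf p=(A_1-\mathbf C)\mathbf e+\mathbf F^T\mathbf w+\boldsymbol\zeta$, where $\mathbf x_0+\mathbf e$ minimizes the objective (1) minus $\langle\boldsymbol\zeta,\mathbf x\rangle$. This minimizer is unique and $1/\sigma$-Lipschitz in $\boldsymbol\zeta$. ∎

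Thus $\mathbf p^*=\Psi^{-1}(0)$ is the only fixed point, and

$$\|\mathbf p-\mathbf p^*\|\le K\|T(\mathbf p)-\mathbf p\|,\qquad \mathbf p_{k+1}-\mathbf p^*=(A_1-\mathbf C)(\hat{\mathbf x}_{2k}-\mathbf x^*). \tag{7}$$

**A fixed number of iterations —** We use the joint state evolution of oracle-VAMP from [LS], restated in our notation.

**Proposition 1** ([LS]). *From the standard initialization, for each fixed $k$, the following empirical laws of rows converge almost surely in Wasserstein-2 distance:*

$$(\mathbf x_0,\mathbf p_0,\dots,\mathbf p_k)\to(X_0,P_0,\dots,P_k),$$

$$(\mathrm{diag}\,\boldsymbol\Lambda,\ \mathbf O\mathbf F^T\mathbf w,\ \mathbf O\phi(\mathbf p_k))\to(\lambda,\ \sqrt{\Delta_0\lambda}\,Z',\ Q').$$

*The $P_j$ are centered, jointly Gaussian, of variance $s_1$, and independent of $X_0$. If $Q_j$ is obtained from $P_j$ as in (2), then $\mathbb E[P_0P_{j+1}]=0$ and*

$$\mathbb E[P_{j+1}P_{l+1}]=s_1+\mathbb Eb^2\,\big(\mathbb E[Q_jQ_l]-s_2\big). \tag{8}$$

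We recall how convergence in the order of limits of [LS] follows. Expanding in Hermite polynomials and using $1-x^n\le n(1-x)$ on $[-1,1]$ gives $\mathbb E(Q_j-Q_l)^2\le\mathbb Ea^2\,\mathbb E(P_j-P_l)^2$. By (8), $\mathbb E(P_{k+1}-P_k)^2\le2s_1\rho^{2k}$. By (7),

$$\limsup_{N\to\infty}|\mathbf p_k-\mathbf p^*|\le K\rho^k. \tag{9}$$

Put $\mathbf q^*=\phi(\mathbf p^*)$. Since $\rho<1$ (Lemma 3), equations (6) and (9) yield the Wasserstein-2 limits

$$(\mathbf x_0,\mathbf p^*,\mathbf q^*)\to(X_0,P,Q),\qquad(\mathrm{diag}\,\boldsymbol\Lambda,\mathbf O\mathbf p^*,\mathbf O\mathbf q^*)\to(\lambda,P',Q'). \tag{10}$$

**A two-dimensional model —** The random vectors $\xi=(P/\sqrt{s_1},Q/\sqrt{s_2})^T$ and $\xi'=(P'/\sqrt{s_1},Q'/\sqrt{s_2})^T$ have orthonormal components in $L^2$. Define

$$\Theta_a=\mathbb E[a\,\xi\xi^T],\qquad\Theta_b=\mathbb E[b\,\xi'\xi'^T],\qquad\Theta=\Theta_b\Theta_a.$$

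**Lemma 2.** *The SE map is differentiable at the fixed point. Its Jacobian is similar to $\Theta$, and its characteristic polynomial is (4).*

**Lemma 3.** *We have $0<\rho<1$ and $\chi(1)>0$. If $\chi(-1)>0$, then $R<1$. If $\chi(-1)<0$, the roots are $-R<-1$ and a point of $(-1,1)$.*

Both lemmas are proved in Appendix A.

## 4 Proof of Theorems 1 and 2

Draw an independent $\boldsymbol\zeta\sim\mathcal N(0,\mathrm{Id}/N)$ and set

$$\mathbf p^\circ=\Psi^{-1}(\boldsymbol\zeta),\qquad \mathbf a^\circ=\mathrm{diag}\,\phi'(\mathbf p^\circ).$$

By Lemma 1, $|\mathbf p^\circ-\mathbf p^*|\to0$, so (10) also holds for $\mathbf p^\circ$. Let the columns of $\mathbf X\in\mathbb R^{N\times2}$ be obtained by Gram–Schmidt from $(\mathbf p^\circ,\phi(\mathbf p^\circ))$, which are linearly independent w.h.p. Put $\Pi=\mathbf X\mathbf X^T$ and $\Pi^\perp=\mathrm{Id}-\Pi$.

Let $L=\max(A_1/A_2,A_2/A_1)$, which bounds both $|\phi'|$ and $\|\mathbf b\|$. Call a diagonal matrix $\mathbf a$ *$\delta$-admissible* if $\|\mathbf a\|\le L$ and $N^{-1}\sum_i(a_i-a_i^\circ)^2\le\delta^2$. Write $\mathcal B_c=\{\mathbf p:|\mathbf p-\mathbf p^*|\le c\}$.

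**Lemma 4.** *For every $\delta>0$ there is $c>0$ such that, w.h.p., for all $\mathbf p,\tilde{\mathbf p}\in\mathcal B_c$, the matrix $\mathrm{diag}\,\phi'(\mathbf p)$ is $\delta$-admissible, and $\phi(\mathbf p)-\phi(\tilde{\mathbf p})=\mathbf a(\mathbf p-\tilde{\mathbf p})$ for some $\delta$-admissible $\mathbf a$.*

**Proposition 2.** *For every $r_1\in(\rho,1)$ there is $K$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., simultaneously for all $m\ge1$ and all $\mathbf J_i=\mathbf b\mathbf a_i$ with $\delta$-admissible $\mathbf a_i$:*

*(a) $\|\Pi^\perp\mathbf J_m\Pi^\perp\cdots\Pi^\perp\mathbf J_1\Pi^\perp\|\le Kr_1^m$;*

*(b) $\|\mathbf X^T\mathbf J_m\Pi^\perp\cdots\Pi^\perp\mathbf J_1\mathbf X\|\le\varepsilon r_1^m$ if $m\ge2$;*

*(c) $\|\mathbf X^T\mathbf J_1\mathbf X-\Theta\|\le\varepsilon$;*

*(d) $\|\Pi^\perp\mathbf J_m\cdots\Pi^\perp\mathbf J_1\mathbf X-\mathbf G_m\|\le\varepsilon$, where $\mathbf G_m=(\Pi^\perp\mathbf b\mathbf a^\circ)^m\mathbf X$.*

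Both statements are proved in Appendix B. The bounds are simultaneous, so the $\mathbf a_i$ may depend on the data in any way.

**The spectrum of the Jacobian —** Choose $r_1\in(\rho,\min(r,1))$. By Lemma 4, Proposition 2 applies with every $\mathbf J_i=\mathbf J$, for each $\varepsilon$. By (a), $\Pi^\perp\mathbf J\Pi^\perp$ has spectral radius at most $r_1$. The Schur complement formula shows that the eigenvalues of $\mathbf J$ in $\{|z|\ge r\}$ are, with multiplicity, the zeros of

$$\det\Big(z-\mathbf X^T\mathbf J\mathbf X-\sum_{m\ge2}z^{1-m}\,\mathbf X^T\mathbf J(\Pi^\perp\mathbf J)^{m-1}\mathbf X\Big).$$

By (b) and (c), the matrix inside differs from $z-\Theta$ by at most $K\varepsilon$, uniformly on $\{|z|\ge r\}$. Rouché's theorem proves Theorem 2. ∎

**Comparing two orbits —** Choose $r_1$, then $\varepsilon$, then $\delta$, then $c$. Let $\mathbf d_j$ be the difference of two orbits that lie in $\mathcal B_c$ at times $0,\dots,k$, and put $u_j=\mathbf X^T\mathbf d_j$. By Lemma 4, $\mathbf d_{j+1}=\mathbf J_j\mathbf d_j$ with admissible slopes for $j\le k$.

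Insert $\Pi+\Pi^\perp$ at every time and group the terms by the last occurrence of $\Pi$. For $l\le k+1$ this gives

$$\mathbf d_l=(\Pi^\perp\mathbf J_{l-1})\cdots(\Pi^\perp\mathbf J_0)\Pi^\perp\mathbf d_0+\sum_{j=0}^l(\Pi^\perp\mathbf J_{l-1})\cdots(\Pi^\perp\mathbf J_j)\mathbf Xu_j, \tag{11}$$

where an empty product is the identity. Taking norms in (11), and separately multiplying (11) at $l=k$ by $\mathbf X^T\mathbf J_k$, we obtain

$$\|\mathbf d_l\|\le Kr_1^l\|\mathbf d_0\|+K\sum_{j\le l}r_1^{l-j}\|u_j\|, \tag{12}$$

$$\|u_{k+1}-\Theta u_k\|\le Kr_1^k\|\Pi^\perp\mathbf d_0\|+\varepsilon\sum_{j\le k}r_1^{k-j}\|u_j\|. \tag{13}$$

Here $K$ does not depend on $\varepsilon$.

**The stable case —** Take $\max(\rho,R)<r_1<r$, and choose a norm $\|\cdot\|_*$ on $\mathbb R^2$ in which $\|\Theta\|_*\le r_1$. Let the second orbit be the constant $\mathbf p^*$, and put $U_k=\max_{j\le k}r^{-j}\|u_j\|_*$. By (13),

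$$r^{-k-1}\|u_{k+1}\|_*\le(r_1/r+K\varepsilon)U_k+K\|\mathbf d_0\|.$$

For small $\varepsilon$ the coefficient of $U_k$ is below one, so $U_{k+1}\le K\|\mathbf d_0\|$. Then (12) gives $\|\mathbf d_{k+1}\|\le K_0r^{k+1}\|\mathbf d_0\|$ for a constant $K_0\ge1$.

By induction, an orbit that enters $\mathcal B_{c/K_0}$ stays in $\mathcal B_c$ and converges at rate $r$. By (9), the standard orbit enters that smaller ball w.h.p. at a time $k_0$ independent of $N$, and its earlier errors are bounded. Both estimates are Lipschitz functions of $\mathbf p_k$, so (i) follows.

**The unstable case —** By Lemma 3, $\Theta$ has a unit eigenvector $v$ with eigenvalue $-R$, and its other eigenvalue lies in $(-1,1)$. Write $u=(u^1,u^2)$ in the eigenbasis. Consider two orbits in $\mathcal B_c$ with $\mathbf d_0$ parallel to $\mathbf Xv$, so that $\Pi^\perp\mathbf d_0=0$ and $u_0^2=0$.

We claim that $|u_j^2|\le|u_j^1|$ and $|u_j^1|\ge r|u_{j-1}^1|$ for as long as both orbits stay in the ball. If this holds up to time $k$, the right side of (13) is at most $K\varepsilon|u_k^1|$. Therefore

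$$|u_{k+1}^1|\ge(R-K\varepsilon)|u_k^1|,\qquad|u_{k+1}^2|\le(1+K\varepsilon)|u_k^1|.$$

Choosing $\varepsilon$ with $1+K\varepsilon\le r\le R-K\varepsilon$ closes the induction. Hence $\|\mathbf d_k\|\ge r^k\|\mathbf d_0\|/K$.

Let $\mathcal S_k$ be the closed set of points whose orbit lies in $\mathcal B_c$ up to time $k$. We have shown that $\mathcal S_k$ meets each line parallel to $\mathbf Xv$ in a set of diameter at most $K\sqrt Nr^{-k}$. Fubini's theorem gives (5), and shows that $\mathcal S_\infty=\bigcap_k\mathcal S_k$ is Lebesgue null.

Under the two additional conditions, $\mathbf b$ is invertible and $\phi'\ne0$ almost everywhere. Indeed, $\phi'=-1$ on the intervals that $\eta$ sends to kinks of $f$. Elsewhere, apart from finitely many points, $\phi'=(A_2-f'')/(A_1+f'')$ with $f''$ evaluated at the value of $\eta$, and $\eta$ has a local $C^1$ inverse.

So $T$ is Lipschitz with an almost everywhere invertible Jacobian. By the area formula, preimages of null sets under $T$ are null. Thus $\bigcup_jT^{-j}(\mathcal S_\infty)$ is null, and almost every orbit is outside $\mathcal B_c$ infinitely often. Such an orbit has no limit, because $\mathbf p^*$ is the only fixed point. The bound on $\hat{\mathbf x}_{2k}$ follows from (7). Together with Lemma 3, this proves Theorem 1. ∎

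## 5 A note on restoring convergence

The map $\widetilde T_m$ is a form of polynomial extrapolation [CJ]. The useful fact here is that a deterministic polynomial of degree two suffices.

*Proof of Theorem 3.* Take $\rho<r_1<r$, and compare an orbit of $T$ with $\mathbf p^*$. If $|\mathbf d_0|\le cL^{-2(m+2)}$, the orbit stays in $\mathcal B_c$ for $m+2$ steps. Below, $K_m$ may depend on $m$, while $K$ does not.

Put $u_j=0$ for $j<0$ and $\tilde u_j=u_{j+2}+\chi_1u_{j+1}+\chi_0u_j$. Since $\chi(\Theta)=0$, estimate (13) gives

$$\|\tilde u_j\|\le(Kr_1^j+K_m\varepsilon)\|\mathbf d_0\|,\qquad-2\le j\le m.$$

By Proposition 2(d), the operator multiplying $u_j$ in (11) is within $\varepsilon$ of $\mathbf G_{l-j}$. By (a), $\|\mathbf G_i\|\le Kr_1^i$. Hence

$$\begin{aligned}\|\mathbf d_{m+2}+\chi_1\mathbf d_{m+1}+\chi_0\mathbf d_m\|&\le\sum_{i=0}^{m+2}\|\mathbf G_i\|\,\|\tilde u_{m-i}\|+(Kr_1^m+K_m\varepsilon)\|\mathbf d_0\|\\&\le\big(K(m+3)r_1^m+K_m\varepsilon\big)\|\mathbf d_0\|.\end{aligned}$$

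Choose $m$ large and then $\varepsilon$ small. We obtain $\|\widetilde T_m(\mathbf p)-\mathbf p^*\|\le r^{m+2}\|\mathbf p-\mathbf p^*\|$ on a ball $\mathcal B_{c_1}$, with $c_1>0$ independent of $N$. By (9), $\mathbf p_{k_0}$ lies in this ball w.h.p. for a suitable $k_0$. ∎

Our results do not treat the unmodified algorithm in the marginal case $\chi(-1)=0$, nor penalties that are not strongly convex. They also do not describe the long-time behavior of a diverging orbit.

## Appendix A. The two-dimensional model

Gaussian integration by parts turns $\mathbb E[PQ]=\mathbb E[P'Q']=0$ into $\mathbb Ea=\mathbb Eb=0$.

### A.1 Proof of Lemma 2

Vary $(A_1,s_1)$ in (2), keeping $Z$ and $X_0$ fixed, and denote derivatives by a dot. The variable $e$ is almost surely differentiable in these parameters, with a square-integrable local Lipschitz constant. It is therefore differentiable in $L^2$, and $A_2=s_1/\mathbb E[Pe]-A_1$ and $s_2$ are differentiable too.

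Differentiating $P-A_1e\in\partial f(X_0+e)$ gives

$$\dot e=V(1+a)\,y_1,\qquad y_1:=\frac{\dot s_1}{2s_1}P-\dot A_1e.$$

Consequently $\dot Q-\dot A_2e=ay_1$. Differentiating $\mathbb E[PQ]=0$ and $\mathbb EQ^2=s_2$ gives $\mathbb E[P\dot Q]=0$ and $\mathbb E[Q\dot Q]=\dot s_2/2$. Since $e=V(P+Q)$, the orthogonal projection of $ay_1$ onto $\mathrm{span}(P,Q)$ is

$$y_2:=\frac{\dot s_2}{2s_2}Q-\dot A_2e.$$

In the basis $\xi$, this says $y_2=\Theta_ay_1$. Each map $(\dot A_i,\dot s_i)\mapsto y_i$ is a linear isomorphism onto the span.

For (3), define $y_1',y_2'$ by the same formulas with primed variables. Then $\dot e'=V(1+b)y_2'$, and the same calculation gives $y_1'=\Theta_by_2'$ in the basis $\xi'$. The coordinates of $y_i'$ and $y_i$ are the same linear functions of $(\dot A_i,\dot s_i)$. This proves the similarity.

Finally, $P'=bQ'+(1+b)\sqrt{\Delta_0\lambda}\,Z'$ and $\lambda(1+b)=A_1-A_2b$. These identities give

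$$\Theta_b=\begin{pmatrix}\beta&\sqrt{s_2/s_1}\,\mathbb Eb^2\\ \sqrt{s_2/s_1}\,\mathbb Eb^2&0\end{pmatrix},\qquad\mathbb EP'^2=(s_2-\Delta_0A_2)\mathbb Eb^2+\Delta_0A_1. \tag{14}$$

Hence $\operatorname{Tr}\Theta=2\mu+\omega\beta$ and $\det\Theta=\mu^2-\omega\nu$, which is (4). ∎

### A.2 Proof of Lemma 3

Put $\kappa=A_2/A_1$. Since $0\le\eta'\le A_1/(A_1+\sigma)$ almost everywhere, we have $-1\le a<\kappa$ and $-1<b\le1/\kappa$ almost surely. Taking expectations of $(a+1)(\kappa-a)$ and $(b+1)(1/\kappa-b)$ gives $\mathbb Ea^2<\kappa$ and $\mathbb Eb^2\le1/\kappa$. Thus $\rho<1$. Also $\rho>0$, because $f$ is not quadratic and $\lambda$ is not constant.

The same bounds give $-\mathrm{Id}\preceq\Theta_a\prec\kappa\,\mathrm{Id}$ and $-\mathrm{Id}\prec\Theta_b\preceq\kappa^{-1}\mathrm{Id}$. By (14), the eigenvalues of $\Theta_b$ have opposite signs, so $-1/\kappa<\det\Theta_b<0$. Since $\det\Theta_a>-\kappa$, we get $\det\Theta<1$.

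Suppose that $\Theta v=zv$ with $z\ge1$ and $v\ne0$. Put $y=\Theta_av/z$, so that $\Theta_by=v$. The spectral bounds on $\Theta_a/z$ and on $\Theta_b$ give, respectively,

$$\langle v+y,\kappa v-y\rangle\ge0,\qquad\langle v+y,y-\kappa v\rangle\ge0.$$

Both sides therefore vanish. Since $\kappa-\Theta_a/z$ is positive definite, equality in the first forces $y=-v$. Then $\Theta_by=-y$, which is impossible.

So $\chi$ has no root in $[1,\infty)$, and $\chi(1)>0$. Because $\det\Theta<1$, nonreal roots have modulus below one, and at most one root lies in $(-\infty,-1]$. The remaining assertions follow. ∎

## Appendix B. Proof of Lemma 4 and Proposition 2

### B.1 Proof of Lemma 4

The empirical law of $\mathbf x_0+\mathbf p^\circ/A_1$ has an atomless limit. Given $\theta>0$, choose a finite union $\mathcal K$ of compact intervals that avoids the exceptional points of $\eta'$ and has limiting mass above $1-\theta$. Choose $h>0$ so that $\eta'$ varies by at most $\theta$ on $[y-h,y+h]$ for all $y\in\mathcal K$.

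W.h.p., every $\mathbf p\in\mathcal B_c$ satisfies $|\mathbf p-\mathbf p^\circ|\le2c$. Therefore, outside a fraction $2\theta+8c^2/(A_1h)^2$ of the indices, $\phi'$ is within $\theta/(A_1V)$ of $a_i^\circ$ on the whole segment from $p_i$ to $\tilde p_i$. The same then holds for the divided difference. Take $\theta$ small and then $c$ small. ∎

### B.2 The conditional law of the matrix

We use concentration on the special orthogonal group [Me, Chapter 5]. If $\boldsymbol\Omega$ is Haar on $SO(n)$ and $G$ is $\ell$-Lipschitz in Frobenius norm, then

$$\mathbb P(|G(\boldsymbol\Omega)-\mathbb EG|>t)\le2e^{-cnt^2/\ell^2}. \tag{15}$$

The same bound holds around a median, with other constants.

Let $\mathcal G$ be generated by $\mathbf x_0$, $\boldsymbol\Lambda$, $\mathbf n:=\mathbf D^T\mathbf U^T\mathbf w$, $\mathbf p^\circ$, $\mathbf Y:=\mathbf O\mathbf X$ and $\det\mathbf O$. With suitably oriented $\mathcal G$-measurable orthonormal completions,

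$$\mathbf O=\mathbf Y\mathbf X^T+\mathbf Y_\perp\boldsymbol\Omega\mathbf X_\perp^T,\qquad\boldsymbol\Omega\in SO(n),\quad n=N-2.$$

Let $\mathbb P_0$ be the law under which $\boldsymbol\Omega$ is Haar.

**Lemma 5.** *For every event $\mathcal E$ determined by $\mathcal G$ and $\boldsymbol\Omega$, we have $\mathbb P(\mathcal E\mid\mathcal G)\le K\,\mathbb P_0(\mathcal E)^{1/2}$.*

*Proof.* Condition on $(\mathbf x_0,\boldsymbol\Lambda,\mathbf n)$, which is independent of $\mathbf O$. By Lemma 1, the pair $(\mathbf O,\mathbf p^\circ)$ has density proportional to

$$\exp\big(-N\|\Psi(\mathbf p)\|^2/2\big)\,|\det D\Psi(\mathbf p)|$$

with respect to Haar measure times Lebesgue measure. We have

$$\|\Psi(\mathbf p)\|=\|\mathbf O(\mathbf p-A_1\mathbf e)+\boldsymbol\Lambda\mathbf O\mathbf e-\mathbf n\|,\qquad\mathbf e=V(\mathbf p+\phi(\mathbf p)).$$

So the exponential factor depends on $\mathbf O$ only through $\mathbf Y$.

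Let $\mathbf H=\mathrm{diag}\,\eta'(\mathbf x_0+\mathbf p/A_1)$. Then

$$\det D\Psi=\det(\mathrm{Id}-\mathbf H)\,e^G,\qquad G=\log\det(\mathrm{Id}+\boldsymbol\Gamma\mathbf C\boldsymbol\Gamma),$$

where $\boldsymbol\Gamma^2=\mathbf H(\mathrm{Id}-\mathbf H)^{-1}/A_1\preceq\sigma^{-1}\mathrm{Id}$. Given $\mathcal G$, the matrix $\boldsymbol\Omega$ thus has density $e^G/\mathbb E_0e^G$ with respect to $\mathbb P_0$.

On positive semidefinite matrices, the gradient of $G$ in $\mathbf C$ has Frobenius norm at most $\sqrt N/\sigma$. Hence $G$ is $K\sqrt N$-Lipschitz in $\boldsymbol\Omega$. By Jensen's inequality and (15), the density has second moment at most $\mathbb E_0e^{2(G-\mathbb E_0G)}\le K^2$. Cauchy–Schwarz concludes. ∎

### B.3 Products involving a Haar matrix

In this subsection $\boldsymbol\Omega$ is Haar on $SO(n)$, $\operatorname{tr}$ is the normalized trace, and $\|\mathbf S\|_2^2=\operatorname{tr}\mathbf S^2$. The length $m$ is fixed. The matrices $\mathbf S$ and $\mathbf S_j$ are deterministic, symmetric and of norm at most $4L$, and may depend on $n$ in any way.

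**Lemma 6.** *Suppose the $\mathbf S_j$ are traceless and $\mathbf v$ is a deterministic unit vector. For any signs $\epsilon_j$, on an enlarged probability space,*

$$\boldsymbol\Omega^{\epsilon_m}\mathbf S_m\cdots\boldsymbol\Omega^{\epsilon_1}\mathbf S_1\boldsymbol\Omega^{\epsilon_0}\mathbf v=\gamma\,\mathbf g+o_{\mathbb P}(1)$$

*in Euclidean norm, with $\gamma$ bounded and $\mathbf g\sim\mathcal N(0,\mathrm{Id}/n)$. In particular, the inner product of this vector with any deterministic unit vector tends to zero in probability.*

*Proof.* Set $\mathbf v_0=\mathbf v$, $\mathbf z_j=\boldsymbol\Omega^{\epsilon_j}\mathbf v_j$ and $\mathbf v_{j+1}=\mathbf S_{j+1}\mathbf z_j$. We show by induction that $\mathbf v_0,\mathbf z_0,\mathbf v_1,\dots$ are asymptotically orthogonal, and that $\mathbf z_j=\|\mathbf v_j\|\mathbf g_j+o_{\mathbb P}(1)$ with $\mathbf g_j\sim\mathcal N(0,\mathrm{Id}/n)$ independent of the past.

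Pass to a subsequence along which every $\|\mathbf S_j\|_2$ converges. If the induction reaches an index where the limit is zero, all later vectors tend to zero and we are done. We may therefore assume that the norms stay bounded below.

Given the past, $\boldsymbol\Omega^{\epsilon_j}$ is known on the span of $j$ of the earlier vectors and is uniform on the complement. The projection of $\mathbf v_j$ onto that span is $o_{\mathbb P}(1)$. This gives the representation of $\mathbf z_j$.

Both $\mathbf g_j$ and $\mathbf S_{j+1}\mathbf g_j$ are asymptotically orthogonal to every bounded vector determined by the past. They are asymptotically orthogonal to each other because $\operatorname{tr}\mathbf S_{j+1}=0$. ∎

**Lemma 7.** *Consider a product of $m$ factors in which matrices $\mathbf S_j$ alternate with $\boldsymbol\Omega^T\mathbf S\boldsymbol\Omega$. Suppose that, for some $\theta\in(0,1)$,*

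$$|\operatorname{tr}\mathbf S_j|,\ |\operatorname{tr}\mathbf S|\le\theta,\qquad\|\mathbf S_j\|_2\le\sqrt{\mathbb Ea^2}+\theta,\qquad\|\mathbf S\|_2\le\sqrt{\mathbb Eb^2}+\theta.$$

*Then w.h.p. the product has norm at most $Km^3\rho^{m/2}+K_m\theta$, where $K$ does not depend on $m$.*

*Proof.* For centered self-adjoint elements $x_1,\dots,x_m$ taken alternately from the two factors of a reduced free product,

$$\|x_m\cdots x_1\|\le(2m+1)\max_j\Big(\|x_j\|\prod_{i\ne j}\|x_i\|_2\Big). \tag{16}$$

We recall the argument, which is that of [RX]. Let $E_i$ project onto the words that begin in the algebra of $x_i$. Then $x_i=c_i+d_i+c_i^*$, where $c_i=E_ix_i(1-E_i)$ has norm at most $\|x_i\|_2$ and $d_i=E_ix_iE_i$. Since $E_{i+1}E_i=0$, the only nonzero products have the form $c\cdots c\,c^*\cdots c^*$ or $c\cdots c\,d\,c^*\cdots c^*$. There are $2m+1$ of them.

We also use [FSW, Section 4.2]. Let $\mathbf W$ be a normalized GOE matrix, and let $s$ be a semicircular variable free from a bounded family of deterministic matrices. For every fixed self-adjoint polynomial in $\mathbf W$ and this family, the spectrum is almost surely eventually within any fixed distance of the spectrum obtained by replacing $\mathbf W$ with $s$. By polynomial approximation, (16) therefore bounds, up to $o(1)$, products of traceless matrices alternating with continuous functions of $\mathbf W$ that are centered under the semicircle law.

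Center the $\mathbf S_j$, and round the eigenvalues of $\mathbf S$ to a grid of mesh $\theta$. This changes the product by at most $K_m\theta$. Pass to a subsequence along which the proportion of each eigenvalue converges. We may take $\mathbf S$ diagonal and increasing, and realize $\mathbf W=\boldsymbol\Omega^T\mathrm{diag}(w_1\le\dots\le w_n)\boldsymbol\Omega$.

By the semicircle law, there are a step function $h$ and a finite set $\mathcal J\subset[-2,2]$ containing $\pm2$ such that, w.h.p., $S_{ii}=h(w_i)$ for all $w_i$ outside any fixed neighborhood of $\mathcal J$. Take a continuous cutoff $0\le\psi_1\le1$ that equals one on such a neighborhood and has $\|\psi_1(s)\|_2\le\theta$. Take a continuous $\psi_0$, with $\sup|\psi_0|\le\sup|h|$, that equals $h$ outside the neighborhood. Then

$$\boldsymbol\Omega^T\mathbf S\boldsymbol\Omega=\psi_0(\mathbf W)+\psi_1(\mathbf W)\,\mathbf R\,\psi_1(\mathbf W),\qquad\|\mathbf R\|\le K.$$

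The variable $\psi_0(s)$ has mean $O(\theta)$ and $L^2$ norm at most $\sqrt{\mathbb Eb^2}+O(\theta)$. Substitute this decomposition and expand the product.

By (16), a stretch of $l$ factors without $\mathbf R$ has norm at most $K(l+1)\rho^{l/2}+K_m\theta$. The terms with zero or one $\mathbf R$ thus contribute at most $Km^3\rho^{m/2}+K_m\theta$.

Every other term contains, between two consecutive copies of $\mathbf R$, an alternating product that begins and ends with $\psi_1(\mathbf W)$. Centering costs $K_m\theta$. After centering, at least one of these two end factors enters (16) through its $L^2$ norm. Such terms therefore contribute at most $K_m\theta$. ∎

### B.4 Proof of Proposition 2

By Lemma 5 it suffices to work under $\mathbb P_0$, on $\mathcal G$-measurable events of probability tending to one on which the limits (10) hold for $\mathbf p^\circ$.

**Step 1: a fixed word.** Let $\mathbf T_1,\dots,\mathbf T_l$ alternate between $\mathbf b$ and fixed $\delta$-admissible matrices. Consider

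$$\mathcal N=\|\Pi^\perp\mathbf T_l\Pi^\perp\cdots\Pi^\perp\mathbf T_1\Pi^\perp\|,\qquad\mathcal N'=\|\Pi\mathbf T_l\Pi^\perp\cdots\Pi^\perp\mathbf T_1\Pi\|\quad(l\ge2).$$

We call the second product an *excursion*. Write $\mathbf b=\mathbf O^Tb(\boldsymbol\Lambda)\mathbf O$. In the basis $(\mathbf X,\mathbf X_\perp)$, the blocks of $\mathbf a$ do not depend on $\boldsymbol\Omega$, while

$$\mathbf X_\perp^T\mathbf b\mathbf X_\perp=\boldsymbol\Omega^T\big(\mathbf Y_\perp^Tb(\boldsymbol\Lambda)\mathbf Y_\perp\big)\boldsymbol\Omega,\qquad\mathbf X_\perp^T\mathbf b\mathbf X=\boldsymbol\Omega^T\mathbf Y_\perp^Tb(\boldsymbol\Lambda)\mathbf Y.$$

Compression to codimension two changes normalized traces and $L^2$ norms by $o(1)$. Since $\mathbb Ea=\mathbb Eb=0$, Lemma 7 applies to $\mathcal N$ with $\theta=2\delta$. After centering the compressed matrices, each entry of an excursion is an inner product of the kind in Lemma 6. Thus w.h.p.

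$$\mathcal N\le Kl^3\rho^{l/2}+K_l\delta,\qquad\mathcal N'\le K_l\delta.$$

The two lemmas allow arbitrary sequences of matrices, so these bounds hold for the medians uniformly over the choice of word.

**Step 2: all words of a given length.** An admissible $\mathbf a$ differs from $\mathbf a^\circ$ by more than $\sqrt\delta$ in at most $\delta N$ entries. Round those entries toward zero to multiples of $\sqrt\delta$, and replace the others by those of $\mathbf a^\circ$. This produces a $\sqrt\delta$-net in operator norm. It consists of $2\sqrt\delta$-admissible matrices and has at most $e^{NH(\delta)}$ elements, where $H(\delta)\to0$ as $\delta\to0$.

Both $\mathcal N$ and $\mathcal N'$ are $K_l$-Lipschitz in $\boldsymbol\Omega$. Given $l$ and $\varepsilon'>0$, take $\delta$ small enough that (15) beats the union bound over $e^{lNH(\delta)}$ words. W.h.p., all admissible words of length $l$ then satisfy

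$$\mathcal N\le Kl^3\rho^{l/2}+\varepsilon',\qquad\mathcal N'\le\varepsilon'. \tag{17}$$

**Step 3: a fixed number of iterations.** In each $\mathbf J_i$, insert $\Pi+\Pi^\perp$ between $\mathbf b$ and $\mathbf a_i$.

In (a), any term with two or more copies of $\Pi$ contains an excursion. Each of the $m$ terms with exactly one copy is bounded by $L^2$ times two products of type $\mathcal N$, of total length $2m-2$. The term with no copy is itself of type $\mathcal N$. For $\delta$ small depending on $m$, the left side of (a) is therefore at most $K_1m^7\rho^m$, with $K_1$ independent of $m$.

In (b), every term contains an excursion, so the left side can be made arbitrarily small.

For (c) and (d), call a vector $\mathbf v$ *spread* if $\sup_{\mathbf a}\|(\mathbf a-\mathbf a^\circ)\mathbf v\|$, taken over $\delta$-admissible $\mathbf a$, is w.h.p. arbitrarily small when $\delta$ is small. For every $t>0$,

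$$\|(\mathbf a-\mathbf a^\circ)\mathbf v\|^2\le t^2\delta^2+4L^2\sum_iv_i^2\,\mathbf 1\{\sqrt N|v_i|>t\}.$$

Hence $\mathcal N(0,\mathrm{Id}/N)$ vectors are spread, and by (10) so are the columns of $\mathbf X$.

Equation (10) also gives $\mathbf X^T\mathbf b\mathbf X\to\Theta_b$ and $\mathbf X^T\mathbf a^\circ\mathbf X\to\Theta_a$, since $\eta'$ is bounded and almost everywhere continuous. The product $\Pi\mathbf b\Pi^\perp\mathbf a\Pi$ is an excursion. This proves (c).

Now expand $\mathbf G_i$, for $i\ge1$, in the same way. All terms contain an excursion except the two in which $\Pi$ is inserted nowhere, or only in the rightmost factor. By Lemma 6, the columns of $\mathbf G_i$ are thus bounded linear combinations of finitely many $\mathcal N(0,\mathrm{Id}/N)$ vectors, up to $o_{\mathbb P}(1)$. They are therefore spread. Telescoping bounds the left side of (d) by $K_m\sum_{i\le m}\|(\mathbf a_i-\mathbf a^\circ)\mathbf G_{i-1}\|$, which proves (d) for fixed $m$.

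**Step 4: all lengths.** Take $\rho<r_0<r_1$, and choose $m_0$ with $K_1m_0^7\rho^{m_0}\le r_0^{m_0}$. Cutting a product into blocks of length $m_0$ proves (a) for all $m$, even with $r_0$ in place of $r_1$.

It follows that the left sides of (b) and (d) are at most $Kr_0^m$. This proves (b) and (d) for all $m$ beyond some $m_1(\varepsilon)$. Step 3 covers the finitely many remaining lengths, after decreasing $\delta$. ∎

## Appendix C. The elastic net problem

Write $m_2=\mathbb EX_0^2$ and $\tau=s_1/A_1^2$. Let $S$ be the event $\{|X_0+\sqrt\tau Z|>\lambda_1/A_1\}$ and put $\pi_*=\mathbb P(S)$. At a fixed point,

$$V=\frac{\pi_*}{A_1+\lambda_2},\qquad a=\frac{\mathbf 1_S}{\pi_*}-1,\qquad\mathbb E(e+X_0)^2\le\frac{A_1^2(m_2+\tau)}{(A_1+\lambda_2)^2}. \tag{18}$$

In particular $A_2>\lambda_2$, so the set $\{f''=A_2\}$ is empty.

Both proofs use a limit in which $\tau\to\infty$, $\lambda_1/(A_1\sqrt\tau)\to t\in(0,\infty)$, $s_1\to0$, $s_2=O(1)$ and $\mathbb Eb^2=O(s_1)$. In such a limit $a$ stays bounded, and

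$$\pi_*\to\pi_t,\qquad\omega\to g_t/\pi_t,\qquad\rho,\ \mu,\ \nu\to0.$$

If $\beta$ converges, (4) shows that the roots of $\chi$ tend to

$$0\quad\text{and}\quad(g_t/\pi_t)\lim\beta. \tag{19}$$

### C.1 Proof of Corollary 1

The R-transform of $\mathbf C$ is $\alpha/(1-x)$. The fixed point equations [GAK] thus reduce to the first identity in (18), together with

$$A_1=\frac{\alpha}{1+V},\qquad\alpha\tau=\Delta_0+\mathbb Ee^2.$$

For small $\alpha$, Brouwer's theorem gives a solution $(V,\tau)\in[0,1/\lambda_2]\times[\Delta_0/\alpha,K/\alpha]$.

For any solution, (18) gives $\tau=O(1/\alpha)$. It then gives $e\to-X_0$ in $L^2$, and so $\alpha\tau\to m_2+\Delta_0$. The quantity $\lambda_1/(A_1\sqrt\tau)=\ell(1+V)/\sqrt{\alpha\tau}$ is bounded, and each of its limit points solves the equation for $t$. That solution is unique, because the right side of the equation is decreasing. Hence $V\to\pi_t/\lambda_2$.

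Put $\gamma=\pi_t/(\lambda_2+\pi_t)$. Then

$$A_2\to\frac{1-\gamma}{\gamma},\qquad s_2\to m_2\frac{(1-\gamma)^2}{\gamma^2},\qquad s_1\sim\alpha(1-\gamma)^2(m_2+\Delta_0).$$

The variable $\lambda$ equals zero with probability $1-\alpha$, and otherwise equals $1+O(\sqrt\alpha)$. Therefore $\mathbb Eb^2\sim\alpha\gamma^2$ and $\mathbb Eb^3\sim-\alpha\gamma^3$. Substitution gives $\beta\to-\gamma$, and (19) gives the stated roots.

The limiting root is below $-1$ exactly when $\lambda_2<g_t-\pi_t$. The derivative of $g_t-\pi_t$ is $\sqrt{2/\pi}\,(2-t^2)e^{-t^2/2}$, so its maximum is attained at $t=\sqrt2$ and equals $\lambda_2^*$. As $\ell$ varies, $t$ covers $(0,\infty)$. Finally, $A_1$ is almost surely not an eigenvalue of $\mathbf C$, so Theorem 1 applies in full. ∎

### C.2 Proof of Corollary 2

Take $t=1$, so that $\omega_\infty:=g_1/\pi_1>1$. For $\gamma\in(0,1)$ put $h=\Delta_0+\gamma(m_2-\Delta_0)$, which is less than $m_2$. Choose $\gamma$ slightly below $1/\omega_\infty$, so that

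$$\omega_\infty\gamma<1<\omega_\infty\gamma\,m_2/h. \tag{20}$$

For large $\tau$, set

$$A_1=h/\tau,\quad A_2=1-A_1,\quad s_1=hA_1,\quad\lambda_1=A_1\sqrt\tau,\quad\lambda_2=\pi_*-A_1.$$

The first half-step then returns this value of $A_2$, with $V=1$, and a variance $s_2$ that tends to $m_2$ as $\tau\to\infty$. Define

$$v=\frac{s_1-\Delta_0A_1}{s_2-\Delta_0A_2}\sim\gamma A_1.$$

For $u\in[vA_2/A_1,1)$, let $b$ be the centered variable with values $-u$ and $v/u$. Use the spectral law of $\lambda=(A_1-A_2b)/(1+b)\ge0$, realized by matrices $\mathbf C$ with these two eigenvalues only. Neither eigenvalue equals $A_1$.

We have $\mathbb Eb^2=v$ and $\mathbb Eb^3=v(v/u-u)$. By (14), $(A_1,s_1,A_2,s_2)$ is a fixed point for every such $u$. By (8), the limit law of the iterates does not depend on $u$. On the other hand, as $\tau\to\infty$,

$$\beta=-\gamma\,\frac{(m_2-\Delta_0)u+\Delta_0}{h}+o(1).$$

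For the first law, take $u=vA_2/A_1$, which tends to $\gamma$. This is the spectrum of a row-orthogonal matrix, and by (19) the nonzero limiting root is $-\omega_\infty\gamma>-1$.

For the second law, fix $u$ close to one. By (19) and (20), the limiting root is below $-1$. Theorem 1 now gives both conclusions for all sufficiently large $\tau$. ∎
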